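# Conditioning Gaussian Process Pricing Bandits on Monotonicity Can Cause Nearly Linear Regret

Claude

*Autonomous unpublished manuscript*

We study how far the Bayesian regret guarantee of Weaver, Kumar and Jain for monotonic Gaussian process pricing bandits can be strengthened. We show that it has no square-root worst-case counterpart when hyperparameters are fixed and the posterior is conditioned on monotonicity over the whole price interval. On every fixed set of two or more positive prices, monotonic Thompson sampling has worst-case regret $\Omega(T/(\log T)^{\nu-1})$ with a Matérn kernel of smoothness $\nu>1$. With the RBF kernel, it is at least $T\exp\{-(1+o(1))\sqrt{\tfrac12\log T\log\log T}\}$. Both bounds are sharp for two prices, and variance inflation removes neither. The Matérn bound also holds for monotonic UCB with a logarithmic exploration schedule. The hard demand curves are smooth and have low purchase rates. On the same price sets, Thompson sampling attains $\sqrt T$ regret up to logarithms if it ignores monotonicity or imposes it by projection.

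*Key words:* Multi-armed Bandits, Pricing, Shape Constraints, Lower Bounds, Small-Ball Probabilities

## 1. Introduction

We show that a correct economic restriction can make a pricing bandit much worse. Weaver et al. (2025) identify two *informational externalities* in price experiments: nearby prices have similar demand, and demand falls with price. They capture the first with a Gaussian process (GP) and the second by retaining only the decreasing curves in the posterior. Their algorithms, GP-TS-M and GP-UCB-M, perform very well in simulations, especially when the optimal price is low.

A manager adopting such an algorithm faces one demand curve, which need not be typical of the prior. The existing guarantee, whose main term is $\sqrt T$ up to logarithms, averages over the prior. For unconstrained Thompson sampling (GP-TS) with inflated variance, guarantees hold for every function in a ball of the kernel's Hilbert space (Chowdhury and Gopalan 2017). Conditioning on monotonicity removes only false curves, so one might expect a similar guarantee to survive.

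It does not. Our contributions concern a fixed finite price set and fixed hyperparameters.

First, we prove nearly linear lower bounds for GP-TS-M on every price set, with matching upper bounds for two prices. Second, for Matérn kernels, we show that on *every* demand curve with a sufficiently low purchase rate, both monotonic algorithms offer the lowest price to almost all consumers with high probability. Third, we show that projecting posterior draws onto decreasing sequences (GP-TS-P) keeps the square-root rate.

**Table 1. Worst-Case Regret on a Fixed Price Set**

| Policy | Kernel | Rate | Status |
|---|---|---|---|
| GP-TS, GP-TS-P | Matérn or RBF | $\sqrt T\,\mathrm{polylog}\,T$ | Upper bound |
| GP-TS-M | RBF | $Te^{-(1+o(1))\sqrt{\frac12\log T\log\log T}}$ | Lower bound, sharp for two prices |
| GP-TS-M | Matérn | $T/(\log T)^{\nu-1}$ | Lower bound, sharp for two prices |
| GP-UCB-M, $\beta_t=O(\log T)$ | Matérn | $T/(\log T)^{\nu-1}$ | Lower bound |

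These are asymptotic, worst-case statements. They contradict neither the Bayesian bound nor the simulations of Weaver et al.

## 2. Literature Review

Two streams of research are relevant.

### Thompson Sampling and Its Prior

Thompson sampling is known to be sensitive to its prior. Honda and Takemura (2014) obtain polynomial regret for some priors on Gaussian arms with unknown variances. Liu and Li (2016) relate regret to the prior mass of the true model. Hamidi and Bayati (2020) obtain linear regret for linear Thompson sampling when the dimension is of order $\log T$, a failure that variance inflation prevents. Our examples need only two arms and survive inflation. On the positive side, Gupta et al. (2019) give instance-dependent bounds when order constraints are imposed at the arms alone.

### Shape-Constrained Gaussian Processes

The closest work is Zhou et al. (2020). They show that truncated Gaussian priors, including that of Maatouk and Bay (2017), shift mass away from flat functions and bias regression estimates. That mechanism underlies our results. We determine its cost in a bandit, where the bias also prevents the collection of the data that would correct it. We know of no earlier regret lower bound for this effect.

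The rates in Proposition 1 are classical small-ball rates (Aurzada et al. 2009, van der Vaart and van Zanten 2011), and we prove only the conditional form that we need. Comparing prior masses to exclude a region from the posterior is standard (Castillo 2008). Projecting GP draws is due to Lin and Dunson (2014); see also Chakraborty and Ghosal (2021). Our analysis of it adapts the optimism argument of Agrawal and Goyal (2013).

## 3. Pricing Problem and Simple Example

### 3.1. Pricing Problem

A firm with zero marginal cost has prices $0<p_1<\dots<p_A\le1$, where $A\ge2$. Demand is an unknown nonincreasing function $D:[0,1]\to[0,1]$, and $\theta_a=D(p_a)$. Consumer $t$ is offered $p_{a_t}$ and buys with probability $\theta_{a_t}$, independently of earlier consumers.

### 3.2. A Two-Price Example

An informal example shows the difficulty. The prices are $1/2$ and $1$. A small fraction $\epsilon$ of consumers would pay either, and the rest would pay neither. The high price therefore earns twice as much.

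Suppose the firm has tested only the low price and has learned that demand there is about $\epsilon$. Roughly half of the unconstrained posterior draws favor the high price, so GP-TS soon tries it. Almost all of those draws slope upward somewhere, however, and GP-TS-M discards them. A decreasing draw favors the high price only if it falls by less than $\epsilon/2$ across the whole interval. Such flat draws are extremely rare, and further sales at the low price do not make them common.

## 4. Model Preliminaries

### 4.1. Performance Metrics

With $\pi^*=\max_ap_a\theta_a$, regret and worst-case regret are
$$\mathrm{Reg}_T(D)=\mathbb E\sum_{t=1}^T(\pi^*-p_{a_t}\theta_{a_t}),\qquad R_T=\sup_D\mathrm{Reg}_T(D).$$
Positive constants $c,C$ depend only on the kernel and the price set and may change between lines. The horizon $T$ is large.

### 4.2. Gaussian Processes

Let $\mathbb G$ be the law of a centered GP $f$ on $[0,1]$ with one of two fixed kernels $k$:

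- **RBF:** $k(p,p')=\sigma_D^2e^{-(p-p')^2/(2l^2)}$.
- **Matérn:** the spectral density is proportional to $(\omega_0^2+\omega^2)^{-\nu-1/2}$, with $\omega_0>0$ and $\nu>1$. We write $\alpha=1/(\nu-1)$.

In both cases the paths are $C^1$, Gram matrices at distinct points are invertible, and the reproducing kernel Hilbert space $\mathcal H$ is dense in $C^1[0,1]$. The Matérn space contains all smooth functions.

Suppose $p_a$ has been offered $n_a$ times with purchase rate $y_a$. As in Weaver et al., the algorithms assign this rate the noise variance $1/(4n_a)$, so their likelihood is
$$L(f)=\exp\Big\{-2\sum_an_a(f(p_a)-y_a)^2\Big\}.$$
Let $\mathcal M=\{f:f'\le0\text{ on }[0,1]\}$. The unconstrained and monotonic posteriors are $d\Pi^u\propto L\,d\mathbb G$ and $d\Pi\propto L\mathbf 1_{\mathcal M}\,d\mathbb G$.

### 4.3. Policies

The first price is uniformly random. Each later price is chosen as follows.

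- **GP-TS** and **GP-TS-M** draw $f$ from $\Pi^u$ and $\Pi$, respectively, and maximize $p_af(p_a)$.
- **GP-UCB-M** maximizes $p_a(\mu_a+\beta_t^{1/2}\sigma_a)$, where $\mu_a$ and $\sigma_a^2$ are the mean and variance of $f(p_a)$ under $\Pi$.
- **GP-TS-P** draws $f$ from $\Pi^u$, finds the nonincreasing vector $z$ minimizing $\sum_a(1+n_a)(z_a-f(p_a))^2$, and maximizes $p_az_a$.

GP-TS-M *with inflation* multiplies the covariance of $\Pi^u$ by $v_t^2$ before conditioning on $\mathcal M$. The numbers $v_t\ge1$ are deterministic and may depend on $T$. Unless inflation is mentioned, $v_t=1$.

Conditioning on $\mathcal M$ is the target that Weaver et al. state and approximate with finitely many knots. Section 6.3 treats knots.

## 5. Interaction of the Informational Externalities

### 5.1. Flat Curves Are Rare

Let $\Delta=f(p_1)-f(p_2)$ and define the nondecreasing function
$$S(u)=\sup_x\mathbb G\big(f\in\mathcal M,\ \Delta\le u\mid f(p_1)=x\big).$$
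Put $\varphi(u)=u^{-\alpha}$ for the Matérn kernel and $\varphi(u)=\log^2(1/u)/\log\log(1/u)$ for the RBF kernel.

**Proposition 1.** *There are $c_1,C_1>0$ such that, for all sufficiently small $u>0$:*

*(a) $S(u)\le e^{-c_1\varphi(u)}$.*

*(b) For $b\in\{1,2\}$ and every nonincreasing affine $g$ with $\|g\|_\infty\le3+1/(p_2-p_1)$,*
$$\mathbb G\big(f\in\mathcal M,\ \|f-g\|_\infty\le u\mid f(p_b)=g(p_b)\big)\ge e^{-C_1\varphi(u)}.$$

*For the RBF kernel, both constants can be replaced by $1+o(1)$ as $u\to0$.*

### 5.2. The Lowest Price Is a Trap

**Proposition 2.** *There is $c_0>0$ with the following property. If $D(p_1)=\epsilon$ and $\sum_{t\le T}S(2\epsilon/v_t)\le c_0$, then GP-TS-M with inflation offers $p_1$ to all $T$ consumers with probability at least $c_0$.*

All proofs appear in the Electronic Companion.

## 6. Analysis and Results

### 6.1. Main Results: Worst-Case Regret

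**Theorem 1.** *On every fixed price set, GP-TS-M with any inflation satisfies*
$$R_T\ge\frac{cT}{(\log T)^{\nu-1}}\quad\text{(Matérn)},\qquad R_T\ge Te^{-(1+o(1))\sqrt{\frac12\log T\log\log T}}\quad\text{(RBF)}.$$
*The bounds hold along strictly decreasing curves $D_T\in\mathcal H$ with $\|D_T\|_{\mathcal H}\to0$.*

The hard curves thus meet the usual smoothness assumption for kernel bandits, and they satisfy the imposed constraint strictly.

**Theorem 2.** *For two prices, GP-TS-M without inflation satisfies*
$$R_T=\Theta\Big(\frac{T}{(\log T)^{\nu-1}}\Big)\quad\text{(Matérn)},\qquad R_T=Te^{-(1+o(1))\sqrt{\frac12\log T\log\log T}}\quad\text{(RBF)}.$$

### 6.2. Mechanism: Which Prices Are Offered

For Matérn kernels, the failure occurs in nearly every run, and optimism does not prevent it.

**Theorem 3.** *Fix a Matérn kernel and a price set. Let $\Lambda=\log T$ for GP-TS-M, and let $\Lambda=\log T+\max_{t\le T}\beta_t$ for GP-UCB-M with deterministic $\beta_t\ge0$. For every demand curve with $D(p_1)\le c\Lambda^{-(\nu-1)}$, with probability at least $1-C/T$, prices above $p_1$ are offered at most $C\Lambda^{2\nu-1}$ times.*

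Take $D\equiv c\Lambda^{-(\nu-1)}$ and $\beta_t=O(\log T)$, which includes the schedule of Weaver et al. Both algorithms then have regret $\Omega(T/(\log T)^{\nu-1})$, and their expected share of optimal profit tends to $p_1/p_A$. On the grid $\{0.01,\dots,1\}$ this limit is 1%, although our constants on such a grid are far too conservative to describe practical horizons.

### 6.3. Robustness: Inflation, Nonnegativity and Knots

**Proposition 3.**

*(a) With a Matérn kernel and one inflation sequence $v_t\ge\max\{1,(\log t)^{\nu-1}\}$, there is a single curve $D$ on which GP-TS-M has $\mathrm{Reg}_T(D)\ge cT$ for all $T$.*

*(b) With a Matérn kernel and prices $\{p_1,1\}$, GP-TS-M still has $R_T\ge cT/(\log T)^{\nu-1}$ if the posterior is also conditioned on $f\ge0$.*

*(c) Replace the prior by the Maatouk–Bay model $f(p)=f(0)+\sum_{j=0}^J\zeta_j\int_0^ph_j$. Here $h_j$ is the hat function at $j/J$, and $(f(0),\zeta)$ is a centered nondegenerate Gaussian vector. If $m=\lceil Jp_2\rceil-\lfloor Jp_1\rfloor+1\ge3$, then GP-TS-M with any inflation has $R_T\ge cT^{1-1/m}$.*

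*(d) For fixed $T$, $D$ and hyperparameters, the regret of Algorithm 1 of Weaver et al. converges to that of our GP-TS-M as the number of knots grows.*

For $\nu=3/2$, part (a) covers the familiar inflation of order $\sqrt{\log t}$.

### 6.4. Projection Restores the Square-Root Rate

**Theorem 4.** *For either kernel and every fixed price set, GP-TS and GP-TS-P satisfy $R_T\le C\sqrt T(\log T)^{4A}$.*

GP-TS-P has the same prior and likelihood as GP-TS-M, and it too acts only on nonincreasing demand. It flattens upward-sloping draws instead of discarding them, which preserves the draws that prompt a test of higher prices.

## 7. Conclusion and Future Research

We have shown that, with fixed hyperparameters, conditioning a GP on monotonicity raises worst-case regret from $T^{1/2+o(1)}$ or less to $T^{1-o(1)}$ on every fixed price set. The risk arises when few consumers buy and those who do are insensitive to price. Projection avoids it.

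Several questions remain. We prove sharpness only for two prices. Our lower bounds do not cover hyperparameters refitted during the experiment, or a knot grid with $m=2$. We also do not know whether GP-TS-P retains the simulated gains of GP-TS-M when the optimal price is low.

# Electronic Companion Supplement

## EC.1 Standard Tools

We use the following published facts.

1. *Anderson and Cameron–Martin inequalities.* Let $Z$ be centered Gaussian and $K$ symmetric and convex. Adding an independent vector to $Z$ cannot increase $\Pr(Z\in K)$. For $\psi$ in the Hilbert space of $Z$, $\Pr(Z-\psi\in K)\ge e^{-\|\psi\|^2/2}\Pr(Z\in K)$.
2. *Prékopa's theorem.* Integrating one argument of a log-concave function against a Gaussian measure gives a log-concave function.
3. *Brascamp–Lieb inequality.* A density equal to $e^{-2n(x-y)^2}$ times a log-concave function has variance at most $1/(4n)$. So do its exponential tilts. Hence it exceeds its mean by $z>0$ with probability at most $e^{-2nz^2}$.
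4. *Matérn small balls* (van der Vaart and van Zanten 2011). A stationary centered GP $W$ with spectral density $(1+\omega^2)^{-s-1/2}$, $s>0$, satisfies $\Pr(\sup_{[0,1]}|W|\le u)\ge e^{-Cu^{-1/s}}$ for small $u$.

Generate the purchase decisions at each price in advance. Let $y_{a,n}$ be the mean of the first $n$ at $p_a$, and put $\xi_a=\max_{n\le T}2n(y_{a,n}-\theta_a)^2$. The $\xi_a$ are independent, and for $x>1$,
$$\Pr(\xi_a>x)\le2e\lceil x\log T\rceil e^{-x}.\tag{EC.1}$$
To see this, apply Hoeffding's maximal inequality on geometric blocks of ratio $x/(x-1)$, as in Garivier and Cappé (2011). After every history we also have
$$\sum_a\big[n_a(f(p_a)-\theta_a)^2-\xi_a\big]\le-\log L(f)\le\sum_a\big[4n_a(f(p_a)-\theta_a)^2+2\xi_a\big].\tag{EC.2}$$

Finally, let $\phi_b=k(\cdot,p_b)/k(p_b,p_b)$. Under $\mathbb G$, the process $Z_b=f-f(p_b)\phi_b$ is independent of $f(p_b)$, and its Hilbert space is $\{\psi\in\mathcal H:\psi(p_b)=0\}$.

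## EC.2 Proof of Proposition 1

Write $U=\log(1/u)$.

**Part (a).** For an integer $N\ge1$, let $\eta=(p_2-p_1)/N$ and $x_i=p_1+i\eta$. Let $\tau_i^2$ be the variance of $f(x_i)$ given $f(x_0),\dots,f(x_{i-1})$.

Given $f(p_1)=x$, the event defining $S(u)$ places $(f(x_1),\dots,f(x_N))$ in a simplex of volume $u^N/N!$. The conditional density of this vector is at most $\prod_i\tau_i^{-1}$. Thus
$$S(u)\le\frac{u^N}{N!\,\tau_1\cdots\tau_N}.$$
By the reproducing property, $\tau_i\ge|\psi(x_i)|/\|\psi\|_{\mathcal H}$ for every nonzero $\psi\in\mathcal H$ vanishing at $x_0,\dots,x_{i-1}$.

*Matérn.* Take $\psi(p)=\chi((p-x_i)/\eta)$, where $\chi$ is smooth, supported in $(-1,1)$, and $\chi(0)=1$. Then
$$\|\psi\|_{\mathcal H}^2\le C\int(1+\omega^2)^{\nu+1/2}\eta^2|\hat\chi(\eta\omega)|^2d\omega\le C\eta^{-2\nu}.$$
Hence $S(u)\le(CuN^{\nu-1})^N$. Choosing $N=\lfloor(eCu)^{-\alpha}\rfloor$ gives $S(u)\le e^{-N}$.

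*RBF.* The functions $e_j(p)=\sigma_De^{-p^2/(2l^2)}p^j/(l^j\sqrt{j!})$ form an orthonormal basis of $\mathcal H$. Take $\psi(p)=e^{-p^2/(2l^2)}\prod_{j<i}(p-x_j)$. The absolute values of the polynomial's coefficients sum to at most $2^i$, so $\|\psi\|_{\mathcal H}\le C^i\sqrt{i!}$. Also $|\psi(x_i)|\ge c\eta^ii!$. Therefore $\log(1/\tau_i)\le i\log N-\frac12\log i!+Ci$, and
$$\log S(u)\le-NU+\tfrac14N^2\log N+O(N^2).$$
For $N=\lfloor2U/\log U\rfloor$, the right side is $-(1+o(1))U^2/\log U$.

**Part (b).** Let $\tilde g(p)=g(p)-u(p-p_b)/2$. Suppose $\psi\in\mathcal H$ satisfies $\psi(p_b)=g(p_b)$ and $\|\psi'-\tilde g'\|_\infty\le u/4$.

If $f(p_b)=g(p_b)$ and $\|f'-\psi'\|_\infty\le u/4$, then $-u\le f'-g'\le0$. It follows that $f\in\mathcal M$ and $\|f-g\|_\infty\le u$. The function $\psi-g(p_b)\phi_b$ is the orthogonal projection of $\psi$ onto the Hilbert space of $Z_b$. Fact 1 therefore bounds the required probability below by
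$$e^{-\|\psi\|_{\mathcal H}^2/2}\Pr(\|Z_b'\|_\infty\le u/4)\ge e^{-\|\psi\|_{\mathcal H}^2/2}\,\mathbb G(\|f'\|_\infty\le u/4).$$

*Matérn.* Take $\psi=\tilde g$, whose norm is bounded. The spectral density of $f'$ is at most $C(1+\omega^2)^{-(\nu-1)-1/2}$. Facts 1 and 4 give $\mathbb G(\|f'\|_\infty\le u/4)\ge e^{-Cu^{-\alpha}}$.

*RBF.* Since $\tilde g$ is affine, $\tilde g(p)=\int_{\mathbb R}k(p,s)\tilde g(s)\,ds\big/\int_{\mathbb R}k(0,s)\,ds$. Restrict the numerator to $|s|\le C\sqrt U$ with $C$ large. The result is within $u^2$ of $\tilde g$ in $C^1[0,1]$, and by Young's inequality its squared $\mathcal H$-norm is $O(U^{3/2})$. Adding $O(u^2)\phi_b$ corrects its value at $p_b$. This gives a valid $\psi$ with $\|\psi\|_{\mathcal H}^2=o(\varphi(u))$.

Next write $f=\sum_jG_je_j$ with independent standard normal $G_j$. Since $\|e_j'\|_\infty\le C^{j+1}/\sqrt{j!}$, we have $\|f'\|_\infty\le u/4$ whenever
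$$|G_j|\le r_j:=\frac{u\sqrt{j!}}{4(2C)^{j+1}}\quad\text{for all }j.$$
For $j>3U/\log U$ and small $u$, we have $r_j\ge j$. These constraints therefore hold together with probability at least $c$. For the others, $\Pr(|G_j|\le r)\ge\min(r,1)/3$ gives
$$-\log\mathbb G(\|f'\|_\infty\le u/4)\le\sum_j\big(U-\tfrac12j\log j\big)_++O\Big(\frac{U^2}{\log^2U}\Big).$$
Terms with $j\le U/\log^2U$ contribute $O(U^2/\log^2U)$. The rest have $\log j\ge(1-o(1))\log U$ and contribute at most $(1+o(1))U^2/\log U$. ∎

## EC.3 Lower Bounds

### EC.3.1 Proof of Proposition 2

Let $M(x)=\Pr(x\phi_1+Z_1\in\mathcal M)$. We use only two consequences of Proposition 1:
$$S(u)\le Cu^3\ \text{ for all }u>0,\qquad\inf_{[-1,2]}M>0.\tag{EC.3}$$

Suppose the first $n\ge1$ consumers all saw $p_1$, with purchase rate $y=y_{1,n}$. Let $q_n$ be the probability that the next price differs from $p_1$, and write $v=v_{n+1}$.

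Under $\Pi^u$, $f(p_1)\sim N(\mu,s^2)$, where $0\le\mu\le y$ and $s^{-2}=4n+1/k(p_1,p_1)$. The process $Z_1$ is independent of $f(p_1)$ and retains its prior law. Dividing the inflated draw by $v$ changes neither its monotonicity nor the price it selects. We may thus take the draw to be $W\phi_1+Z_1$, conditioned on $\mathcal M$, where $W=\mu/v+sG$ and $G$ is standard normal. By (EC.3), the conditioning event has probability at least $c$.

If a decreasing $f$ satisfies $p_af(p_a)\ge p_1f(p_1)$ for some $a\ge2$, then $f(p_a)\ge0$. Hence $0\le\Delta\le f(p_1)$, and so $q_n\le C\,\mathbb E[S(W)\mid y]$.

Now $W\le\epsilon/v+V$, where $V=|y-\epsilon|+|G|/(2\sqrt n)$ satisfies $\mathbb EV^3\le Cn^{-3/2}$. Since $S(W)\le S(2\epsilon/v)+S(2V)$,
$$\mathbb Eq_n\le CS(2\epsilon/v_{n+1})+Cn^{-3/2}.$$
For a sufficiently large constant $n_0$ and sufficiently small $c_0$, this gives $\sum_{n_0\le n<T}\mathbb Eq_n\le1/2$.

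Every decreasing draw with $W<0$ selects $p_1$. Thus $1-q_n\ge\Pr(-1\le W<0\mid y)\inf_{[-1,2]}M\ge d_n$, where $d_n>0$ does not depend on $y$, $v$ or $\epsilon$. The probability of never leaving $p_1$ is
$$\frac1A\mathbb E\prod_{n=1}^{T-1}(1-q_n)\ge\frac1A\Big(\prod_{n<n_0}d_n\Big)\Big(1-\sum_{n_0\le n<T}\mathbb Eq_n\Big)\ge\frac1{2A}\prod_{n<n_0}d_n.$$
Decreasing $c_0$ if necessary completes the proof. ∎

### EC.3.2 Proof of Theorem 1

By density in $C^1$, there is a positive, strictly decreasing $g\in\mathcal H$ with $g(p_1)=1$ and $p_Ag(p_A)>p_1$. For small $\epsilon$, $D=\epsilon g$ is a demand curve on which each offer of $p_1$ loses at least $c\epsilon$.

If $TS(2\epsilon)\le c_0$, Proposition 2 gives $\mathrm{Reg}_T(D)\ge c\epsilon T$ for all $v_t\ge1$. By Proposition 1(a), we may take $\epsilon=c(\log T)^{-(\nu-1)}$ for the Matérn kernel. For the RBF kernel, it suffices that $U=\log(1/\epsilon)$ satisfy $U^2/\log U=(1+o(1))\log T$ for a suitable $o(1)$ term. This gives $U=(1+o(1))\sqrt{\frac12\log T\log\log T}$. ∎

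## EC.4 Proof of Theorem 2

Only the upper bounds remain. Fix $\kappa\in(0,1)$, on which constants in this section may depend. Choose $u$ so that the bound in Proposition 1(b) is at least $T^{-1+\kappa}$. We may take
$$u=C(\log T)^{-(\nu-1)}\quad\text{or}\quad\log(1/u)=(1+o(1))\sqrt{\tfrac{1-\kappa}2\log T\log\log T}$$
for the Matérn and RBF kernels, respectively. We show that $R_T=O(uT)$. The theorem follows, on letting $\kappa\downarrow0$ in the RBF case.

By (EC.1), $\xi_1,\xi_2\le(\log T)^{3/4}$ except with probability $o(u)$. Condition on purchase sequences with this property. Let $N=\lceil\kappa\log T/(32u^2)\rceil=T^{o(1)}$.

After any nonempty history, label the prices $a,b$ so that $n_a\le n_b$, and define
$$B=\{f\in\mathcal M:\ |f(p_b)-\theta_b|\le un_b^{-1/2},\ |f(p_a)-\theta_a|\le2u\}.$$
Condition on $f(p_b)=x$ and apply Proposition 1(b) to the line through the two points $(p_j,\theta_j+x-\theta_b)$. Integrating over $x$ gives $\mathbb G(B)\ge cun_b^{-1/2}T^{-1+\kappa}$. By (EC.2),
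$$\int_BL\,d\mathbb G\ge n_b^{-1/2}T^{-1+\kappa-o(1)}e^{-16n_au^2}.\tag{EC.4}$$

We distinguish two cases.

- *Case $n_a<N$.* The prior density of $f(p_b)$ is bounded, so $\int L\,d\mathbb G\le Cn_b^{-1/2}$. Then (EC.4) gives $\Pi(B)\ge T^{-1+\kappa/3}$.
- *Case $n_a\ge N$.* By (EC.2) and (EC.4), for a large constant $K\ge2$,
$$\Pi\Big(\max_j|f(p_j)-\theta_j|>Ku\Big)\le T^2e^{-(K^2-16)n_au^2}\le1/T.$$

If the two profits differ by at most $2Ku$, regret is at most $2KuT$. Otherwise, every draw within $Ku$ of $\theta$ at both prices selects the optimal price. This includes every draw in $B$.

We now count suboptimal offers. At most $N$ occur while the suboptimal price has fewer than $N$ observations. At most one occurs in expectation after both prices have $N$ observations. While the optimal price has fewer than $N$ observations, each round after the first selects it with probability at least $T^{-1+\kappa/3}$. That phase lasts at most $1+NT^{1-\kappa/3}$ rounds in expectation. The total is $o(uT)$, uniformly in $D$. ∎

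## EC.5 Proof of Theorem 3

Let $\lambda\in(0,1/2)$ be a small constant, chosen last. Constants in Steps 1–3 do not depend on it. Define
$$H=\lambda^{-3^{A+1}}\Lambda,\qquad r=H^{-(\nu-1)},\qquad N=H^{2\nu-1},\qquad N_a=\lceil N\lambda^{3^a}\rceil\quad(2\le a\le A+1).$$
Then $Nr^2=r^{-\alpha}=H$ and $N\lambda^{3^{A+1}}\ge1$. For $2\le a\le A$, it follows that
$$N_a\le N,\qquad\sqrt{\Lambda/N_a}\le\lambda r,\qquad\sqrt{N_{a+1}H}\le2\lambda rN_a.\tag{EC.5}$$

Assume $\theta_1\le\lambda r$. By (EC.1), all $\xi_b\le4\log T$ except with probability $C/T$, and we condition on such purchase sequences.

Consider a history with $n_b\le N_b$ for all $b\ge2$ and $n_a=N_a$ for some $a\ge2$. We claim that GP-UCB-M does not select $p_a$ and that GP-TS-M selects it with probability at most $2T^{-2}$. A union bound over rounds and prices then shows that no $n_a$ exceeds $N_a$, except with probability $C/T$. This proves the theorem.

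**Step 1: The posterior predicts a drop in demand.** Let $\mathcal Z=\int_{\mathcal M}L\,d\mathbb G$. Consider those $f\in\mathcal M$ with $|f(p_1)-\theta_1|\le r/\sqrt T$ and $\|f-f(p_1)\|_\infty\le r$. By Proposition 1(b), they have prior mass at least $crT^{-1/2}e^{-C_1H}\ge e^{-CH}$.

They satisfy $|f(p_b)-\theta_b|\le3r$ for every $b$, so (EC.2) gives $-\log L\le4+36AH+8A\log T$. Hence $\mathcal Z\ge e^{-C_2H}$. Since $L\le1$, Proposition 1(a) yields, for a small constant $\delta$,
$$\Pi(\Delta\le\delta r)\le e^{-(c_1\delta^{-\alpha}-C_2)H}\le e^{-H}\le T^{-2}.\tag{EC.6}$$

**Step 2: Posterior demand at $p_a$ is small.** From the definition of $\Pi$,
$$\mathrm{KL}(\Pi\|\mathbb G)+2\sum_bn_b\mathbb E_\Pi(f(p_b)-y_b)^2=-\log\mathcal Z\le C_2H.$$
In particular, $n_b|\mu_b-y_b|\le\sqrt{C_2n_bH}$.

The constant function $1$ lies in $\mathcal H$. Let $I$ be its associated Gaussian linear functional, so that $I\sim N(0,\|1\|_{\mathcal H}^2)$ under $\mathbb G$. Adding a constant preserves $\mathcal M$, so the Cameron–Martin formula gives
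$$\int_{\mathcal M}L(f+s)\,d\mathbb G=\int_{\mathcal M}L(f)\,e^{sI-s^2\|1\|_{\mathcal H}^2/2}\,d\mathbb G.$$
Differentiate at $s=0$ and apply the variational inequality for relative entropy:
$$4\Big|\sum_bn_b(\mu_b-y_b)\Big|=|\mathbb E_\Pi I|\le\|1\|_{\mathcal H}\sqrt{2\,\mathrm{KL}(\Pi\|\mathbb G)}\le C\sqrt H.$$

Let $\bar n=\sum_{b\le a}n_b\ge N_a$. Monotonicity gives $\mu_a\le\mu_b$ for $b\le a$, while $n_b\le N_{a+1}$ for $b>a$. Therefore
$$\bar n\mu_a\le\sum_{b\le a}n_by_b+C\sqrt{N_{a+1}H}\le\bar n\theta_1+\sqrt{2A\bar n\log T}+C\sqrt{N_{a+1}H}.$$
By (EC.5), $\mu_a\le C_3\lambda r$.

**Step 3: The lowest price wins.** Facts 2 and 3 and (EC.5) give
$$\sigma_a\le\frac1{2\sqrt{N_a}},\qquad\Pi\big(f(p_a)>\mu_a+\lambda r\big)\le e^{-2\Lambda}\le T^{-2}.$$
Every $f\in\mathcal M$ satisfies
$$p_af(p_a)-p_1f(p_1)\le(p_a-p_1)f(p_a)-p_1\Delta.\tag{EC.7}$$
Choose $\lambda$ small enough that $(C_3+1)\lambda<p_1\delta/2$. By (EC.6), the right side of (EC.7) is negative except with posterior probability $2T^{-2}$. This proves the claim for GP-TS-M.

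For GP-UCB-M, (EC.6) gives $\mathbb E_\Pi\Delta\ge\delta r/2$, and (EC.5) gives $\beta_t^{1/2}\sigma_a\le\lambda r$. Taking expectations in (EC.7), the index of $p_a$ minus that of $p_1$ is at most $(C_3+1)\lambda r-p_1\delta r/2<0$. ∎

## EC.6 Proof of Proposition 3

**(a)** We have $v_t^\alpha\ge c\log(t+1)$. For small $\epsilon$, Proposition 1(a) gives $\sum_{t\ge1}S(2\epsilon/v_t)\le\sum_{t\ge1}(t+1)^{-c\epsilon^{-\alpha}}$. This is below $c_0$ for some fixed $\epsilon$. Apply Proposition 2 to the curve $\epsilon g$ of Section EC.3.2.

**(b)** Let $F_x(u)=\mathbb G(f\in\mathcal M,\Delta\le u\mid f(p_1)=x)$. Given $f(p_1)=x>0$, nonnegativity means $\Delta\le x$, and the high price is selected only if $\Delta\le(1-p_1)x$. While only $p_1$ has been offered, the conditional probability of leaving it is therefore $F_x((1-p_1)x)/F_x(x)$.

Choose $K>1$ with $C_1K^{-\alpha}\le c_1/2$. By Fact 2, $\log F_x$ is concave. For small $x$, Proposition 1 then gives
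$$\log\frac{F_x(x)}{F_x((1-p_1)x)}\ge\frac{p_1}{K-1}\log\frac{F_x(Kx)}{F_x(x)}\ge cx^{-\alpha}.$$
The probability of leaving is thus at most $S_+(x):=Ce^{-cx^{-\alpha}}$ for every $x>0$.

After $n$ offers of $p_1$ with purchase rate $y$, the posterior of $f(p_1)$ is its Gaussian prior reweighted by $F_x(x)e^{-2n(x-y)^2}$. Put $r_n=n^{-1/(2+\alpha)}$, so that $nr_n^2=r_n^{-\alpha}$. By Proposition 1(b), the interval $[y+r_n/2,y+r_n]$ has unnormalized mass at least $e^{-Cnr_n^2}$. Consequently, for large $C'$, $f(p_1)>y+C'r_n$ has posterior probability at most $e^{-nr_n^2}$.

With $D\equiv\epsilon$, Hoeffding's inequality gives $\Pr(y>\epsilon+r_n)\le e^{-2nr_n^2}$. Hence
$$\mathbb Eq_n\le S_+(2\epsilon)+S_+(Cr_n)+2e^{-nr_n^2}.$$
The last two terms are summable. Also $q_n<1$ for each of the finitely many histories with $n<n_0$, because small values of $f(p_1)$ have positive posterior probability. The product argument of Section EC.3.1 now applies with $\epsilon=c(\log T)^{-(\nu-1)}$.

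**(c)** Here $f\in\mathcal M$ exactly when all $\zeta_j\le0$. Moreover $\Delta=-\sum_j\zeta_j\int_{p_1}^{p_2}h_j$, and exactly $m$ of these integrals are positive. Given $f(p_1)=x$, the vector $\zeta$ is Gaussian with a nonsingular covariance that does not depend on $x$. Thus $S(u)\le Cu^m$, and $M$ is continuous and positive. So (EC.3) holds, and Proposition 2 applies with $D\equiv cT^{-1/m}$.

**(d)** Algorithm 1 conditions $\Pi^u$ on $f'(j/J)\le0$ for all $j$ and uses the curve $f(0)+\sum_jf'(j/J)\int_0^ph_j$. For every $C^1$ path, the indicator of this condition tends to $\mathbf 1_{\mathcal M}$ and the curve tends uniformly to $f$. Ties have probability zero, and $\Pi^u(\mathcal M)>0$. By dominated convergence, the selection probabilities converge after each of the finitely many histories. ∎

## EC.7 Proof of Theorem 4

Write $x=(f(p_a))_a$ and $\|x\|_n^2=\sum_a(1+n_a)x_a^2$. Let $\Gamma$ be the identity for GP-TS and the weighted projection for GP-TS-P. Projection onto a convex set is nonexpansive, isotonic regression preserves coordinatewise order, and $\Gamma\theta=\theta$. Hence
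$$\|\Gamma x-\theta\|_n\le\|x-\theta\|_n,\qquad x\ge\theta\ \Rightarrow\ \Gamma x\ge\theta.\tag{EC.8}$$

Let $\ell=2\log T$ and condition on purchase sequences with all $\xi_a\le\ell$. By (EC.1), the other sequences contribute $O(1)$ to regret.

**Optimistic draws.** The prior density of $x$ is at most $Ce^{-c|x-\theta|^2}$ everywhere and at least $c$ on $[0,2]^A$. The first bound gives $\int L\,d\mathbb G\le C\prod_a(1+n_a)^{-1/2}$. On the box
$$Q=\prod_a\big[\theta_a,\ \theta_a+((1+n_a)\ell)^{-1/2}\big]$$
we have $2n_a(x_a-y_a)^2\le(\sqrt{\xi_a}+\sqrt{2/\ell})^2\le\xi_a+5$. After every history, therefore,
$$\Pi^u(Q)\ge\rho:=c\,\ell^{-A/2}e^{-\sum_a\xi_a},\qquad\int L\,d\mathbb G\ge T^{-C}.$$

**Typical draws.** Call $x$ typical if $\|x-\theta\|_n^2\le K\log T$. By (EC.2) and the upper bound on the prior density, atypical draws have unnormalized mass at most $CT^{2A-cK}$. For a large constant $K$, their posterior probability is at most $1/T$, and every point of $Q$ is typical. By (EC.8), typical draws satisfy
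$$|(\Gamma x)_a-\theta_a|\le w_a:=\sqrt{K\log T/(1+n_a)}.$$

**Regret.** Among the prices selected by draws in $Q$, let $p_b$ have the smallest $w_b$. Then $\rho w_b\le\mathbb E_tw_{a_t}$, where $\mathbb E_t$ averages over the current draw. By (EC.8), $p_b\theta_b+w_b\ge\pi^*$. If a typical draw $x$ selects $p_a$, then
$$p_a\theta_a+w_a\ge p_a(\Gamma x)_a\ge p_b(\Gamma x)_b\ge\pi^*-2w_b.$$
The expected loss in each round after the first is thus at most $1/T+(1+2/\rho)\mathbb E_tw_{a_t}$. Since $\sum_tw_{a_t}\le C\sqrt{T\log T}$ on every path, conditional regret is at most $C\rho^{-1}\sqrt{T\log T}$.

Finally, integrating (EC.1) gives $\mathbb E[e^{\xi_a}\mathbf 1\{\xi_a\le\ell\}]\le C\log^3T$. By independence of the $\xi_a$,
$$R_T\le C\sqrt T(\log T)^{7A/2+1/2}\le C\sqrt T(\log T)^{4A}.\qquad∎$$
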